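# Confidence intervals for ordinary and sparse higher order partial least squares under arbitrary multicollinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial least squares (PLS) is used when covariates are too collinear for least squares, and its coefficients are then read as evidence about individual variables. We determine, up to logarithmic factors, when this reading can be supported by root-$n$ confidence intervals. Suppose that a tensor response is related to $p$ standardized covariates through principal components that have variance at least $\lambda$ and involve at most $s$ covariates. We construct polynomial-time intervals of length $O_p(1/(\lambda\sqrt n))$ that are uniformly valid if either $p\log^3 n\lesssim n\lambda$ or $s\log(np)\ll\lambda\sqrt n$. The covariance matrix is otherwise arbitrary and may be singular. Nothing is assumed about the number of components, eigengaps, signal strength or response dimensions. For $\lambda\ge1$, no such intervals exist when $p\gg n\lambda$ and $s\gg\lambda\sqrt n$. In the sparse regime we also find the minimax length, which is of order $\lambda^{-1}\{n^{-1/2}+s\log p/(n\lambda)\}$.

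## 1 Introduction

Single cell assays, brain imaging and spectroscopy record thousands of strongly correlated covariates on few samples, often with a matrix or tensor as the response. The scientific output is usually a list of individual associations, such as the effect of methylation at one enhancer on one chromatin contact. Such a list needs error bars.

PLS handles the correlation by supposing that only some principal components of the covariates are related to the response (Helland and Almøy, 1994; Cook et al., 2013). It has sparse (Chun and Keleş, 2010) and higher order (Zhao et al., 2013) versions. Park and Keleş (2023) combined the two in the SHOPS model. They obtained convergence rates and support recovery for a well-conditioned spiked covariance, and left inference open.

Most other PLS theory concerns estimation and prediction (Cook and Forzani, 2019; Castelli et al., 2023, 2024). The closest results on inference are those of Basa et al. (2024), for regressions with one component, and Zhu and Su (2020). The latter prove an oracle property, which rests on consistent selection and therefore does not cover small coefficients uniformly. Babii et al. (2024) treat functional PLS, and Lenartowicz and Plisiecki (2026) test components.

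Outside PLS, the debiased Lasso gives uniformly valid intervals (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014), and its optimality is understood (Cai and Guo, 2017). Its standard error scales with $\sqrt{(\Sigma^{-1})_{jj}/n}$, which diverges in the situations for which PLS was designed. Li and Sur (2023) debias principal component regression, for right-rotationally invariant designs.

This paper makes three contributions. **1)** For ordinary tensor PLS, we give root-$n$ intervals for every coefficient when $p\log^3n\lesssim n\lambda$. This allows $p\gg n$, any number of components and any irrelevant spectrum. **2)** For sparse tensor PLS, we give such intervals when $s\log(np)\ll\lambda\sqrt n$, together with finite-sample simultaneous bands. The main step is to solve a dense population linear system with coordinatewise residual of order $\sqrt{\log(np)/n}$, although its solution may be impossible to estimate. **3)** We prove that, up to logarithmic factors, these are the only two regimes in which root-$n$ intervals exist.

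Section 2 treats ordinary PLS. Section 3 treats sparse PLS and the lower bound. All proofs are in the Supplement that follows the Discussion.

## 2 Tensor partial least squares

### 2.1 Notation and preliminaries

We write $\circ$ for the outer product, $\times_1$ for multiplication along the first mode, and $[k]=\{1,\dots,k\}$. For complex vectors, $u^T$ is the transpose, $u^*$ is the conjugate transpose, $\langle u,v\rangle=\operatorname{Re}u^*v$ and $\|u\|_1=\sum_j|u_j|$. For a real positive semidefinite matrix $A$, we put $\|u\|_A^2=u^*Au$, and we abbreviate $A-zI$ to $A-z$.

The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Constants $C$, which may change from line to line, depend only on the constant $\kappa$ below. The algorithms use a sufficiently small constant $c_0$ and a sufficiently large constant $C_1$, which also depend only on $\kappa$.

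### 2.2 Tensor partial least squares model

We observe $3n$ independent copies of a centered pair $(x,\mathcal Y)\in\mathbb R^p\times\mathbb R^{d_2\times d_3}$. They are split into three folds of even size $n$. Responses of higher order are handled in the same way. Define
$$
\Sigma=\mathbb E\,xx^T,\qquad \Sigma_{X\mathcal Y}=\mathbb E\,x\circ\mathcal Y,\qquad \mathcal B=\Sigma_{X\mathcal Y}\times_1\Sigma^+ .
$$
Thus $\mathcal B$ is the coefficient tensor of the best linear predictor. We do not assume that the conditional mean is linear, so binary and heteroscedastic responses are allowed.

A *contrast* is a parameter $\theta=\sum_{i,j,k}a_iV_{jk}\mathcal B_{ijk}$. A single entry of $\mathcal B$ is the main example. With $y=\sum_{j,k}V_{jk}\mathcal Y_{jk}$ and $\beta=\Sigma^+\mathbb E\,xy$, we have $\theta=a^T\beta$.

**Assumption 1.** For some $\kappa\ge2$:

**(a)** $\Sigma_{jj}\le1$ for all $j$, and $\|u^Tx\|_{\psi_2}\le\kappa\|u\|_\Sigma$ for all $u\in\mathbb R^p$;

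**(b)** the contrast is scaled so that $\|a\|_\Sigma\le1$, $\mathbb Ey^2\le1$ and $\|y\|_{\psi_2}\le\kappa$.

The only structural requirement is the condition of Helland and Almøy (1994), in the following quantitative form.

**Condition 1.** For given $0<\lambda\le s\le p$, the first-mode fibers of $\Sigma_{X\mathcal Y}$ lie in a subspace $\mathcal E$ spanned by eigenvectors of $\Sigma$ with eigenvalues at least $\lambda$. All vectors in $\mathcal E$ vanish outside a common set of at most $s$ coordinates.

Ordinary PLS is the case $s=p$. The inequality $\lambda\le s$ is automatic unless $\mathcal E=\{0\}$. The dimension of $\mathcal E$ is unrestricted, and the remaining eigenvalues may lie below, among or above the relevant ones. After rescaling, the model of Park and Keleş (2023) satisfies Condition 1 with $\lambda$ bounded away from zero. If the active variables are driven by a few strong factors, then $\lambda$ is of order $s$.

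### 2.3 A debiased estimator

For $z\in\mathbb C\setminus[0,\infty)$, let
$$
b(z)=(\Sigma-z)^{-1}\Sigma\beta
$$
be the population ridge coefficient with penalty $-z$. It solves a well-posed system even if $\Sigma$ is singular. Under Condition 1, $b$ extends analytically to the disc $|z|<\lambda$, with $b(0)=\beta$. Hence $\beta$ is an average of $b$ over a circle.

The circle crosses the positive axis, where irrelevant eigenvalues may lie, so we use weights that vanish at the crossing. Put $r=\lambda/2$ and $m=\lceil\log_2n\rceil+3$. For $l\in[m-1]$, put
$$
z_l=re^{2\pi\mathrm il/m},\qquad \nu_l=\frac{(1-z_l/r)^3}{m},\qquad h_l=\sin\frac{\pi l}{m},\qquad \omega_l=\mathrm ie^{-\pi\mathrm il/m}.
$$
Then $|\nu_l|=8h_l^3/m$, $h_l\ge2/m$, $\operatorname{Re}\omega_l=h_l$ and $\operatorname{Re}(\omega_lz_l)=-rh_l$. We drop the index $l$ when working at one node. For every real positive semidefinite $A$ and every $\mu\ge0$, it follows that
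$$
\operatorname{Re}\{\omega\,u^*(A-z)u\}=h\|u\|_{A+r}^2,\qquad h(\mu+r)\le|\mu-z|\le\mu+r. \tag{1}
$$
Multiplication by $\omega$ therefore makes each system strongly monotone. The powers of $1/h$ lost in the analysis will be cancelled by $\nu_l$.

**Algorithm 1 (Debiased PLS).** Fix a level $\alpha$ and a constant $\varrho\in(0,1]$.

1. For each $l$, compute $\hat b_l$ from fold 1 and $\hat u_l$ from fold 2, using Algorithm 2 or 3.
2. For each observation in fold 3, compute
$$
W=\operatorname{Re}\sum_{l=1}^{m-1}\frac{\nu_l}{z_l}\Big\{(\hat u_l-a)^Tx\,\big(y-x^T\hat b_l\big)+z_l\,\hat u_l^T\hat b_l\Big\}.
$$
3. Let $\hat\theta$ and $\hat\sigma$ be the sample mean and standard deviation of these values. With $q_\alpha$ the upper $\alpha/2$ standard normal quantile, return
$$
I=\hat\theta\pm q_\alpha\max(\hat\sigma,\varrho/\lambda)/\sqrt n .
$$

The vector $\hat b_l$ estimates $b(z_l)$, while $\hat u_l$ approximately solves $(\Sigma-z_l)u=\Sigma a$. Each term in braces is a doubly robust score in the sense of Chernozhukov et al. (2018). Contour quadrature for matrix functions is classical (Hale et al., 2008), and related shifted systems have been used to compute principal component regression (Jin and Sidford, 2019).

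Without sparsity, both vectors come from averaged stochastic approximation (Polyak and Juditsky, 1992; Bach and Moulines, 2013).

**Algorithm 2 (Ordinary PLS).** Use the response $w=y$ for $\hat b$ and $w=a^Tx$ for $\hat u$. Set $\gamma=c_0h/p$ and $u_0=0$, and iterate over the fold:
$$
u_t=u_{t-1}+\gamma\omega\{x_t(w_t-x_t^Tu_{t-1})+zu_{t-1}\}.
$$
Return the average of $u_t$ over $n/2\le t<n$.

### 2.4 Asymptotic results for tensor partial least squares

Limits are taken along arbitrary sequences of distributions, contrasts and dimensions that satisfy the hypotheses. The conclusions are therefore uniform over the model.

**Theorem 1.** *Suppose that Assumption 1 and Condition 1 hold, that $n\to\infty$, and that $n\lambda\ge Cp\log^3n$. Then Algorithm 1, run with Algorithm 2, has the following properties.*

*(i) $\liminf\mathbb P(\theta\in I)\ge1-\alpha$.*

*(ii) The length of $I$ is $O_p(1/(\lambda\sqrt n))$.*

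*(iii) If $\mathbb P(\hat\sigma\ge\varrho/\lambda)\to1$, then $\sqrt n(\hat\theta-\theta)/\hat\sigma\to N(0,1)$ in distribution.*

The response dimensions do not enter, and $p$ enters only through $p/\lambda$. When $\lambda$ is of order $p$, the theorem holds however fast $p$ grows.

The bias of a doubly robust score is a product of two errors. Bounding that product by Cauchy–Schwarz would require $p/\lambda\ll\sqrt n$. We reach $p/\lambda\approx n$ because the errors of Algorithm 2 are independent and almost exactly centered. For well-conditioned least squares, Agrawalla et al. (2025) obtain a comparable range with stochastic gradient descent.

## 3 Sparse higher order partial least squares

### 3.1 Implementation and the corresponding algorithm

Under Condition 1, every $b(z)$ is $s$-sparse and can be estimated by a complex Dantzig selector (Candès and Tao, 2007). The difficulty lies with $\hat u$. The solution of $(\Sigma-z)u=\Sigma a$ is generally dense, so nodewise Lasso theory does not apply.

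Javanmard and Montanari (2014) avoid such a sparsity assumption by solving the *sample* equation approximately. Their argument needs a residual that is centered given the design, and the ridge residual $y-x^Tb(z)$ is not. We instead solve the *population* equation approximately, using the exponentiated gradient method of Kivinen and Warmuth (1997) on a large $\ell_1$ ball.

Suppose that $M$ contrasts are of interest, and put
$$
L=\log(npM),\qquad \tau=\sqrt{L/n},\qquad \delta=\frac{sL}{n\lambda}.
$$

**Algorithm 3 (Sparse PLS).**

1. From the fold 1 averages $S$ of $xx^T$ and $S_{xy}$ of $xy$, compute
$$
\hat b\in\arg\min_{b\in\mathbb C^p}\big\{\|b\|_1:\ \|S_{xy}-(S-z)b\|_\infty\le C_1\tau\big\}.
$$
2. Set $\eta=h\tau$, $D=c_0/\tau$ and $\mathcal D=\{\pm e_j,\pm\mathrm ie_j:j\in[p]\}$. On $\mathbb C^p\cong\mathbb R^{2p}$, define
$$
Z(v)=\sum_{e\in\mathcal D}\exp(\eta\langle e,v\rangle),\qquad \Phi=\eta^{-1}\log Z .
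$$
3. Set $G_0=0$. For $t\in[n]$, solve
$$
v_t=G_{t-1}+\omega zu_t,\qquad u_t=D\nabla\Phi(v_t).
$$
Then use the $t$th observation of fold 2 to set $G_t=v_t+\omega x_tx_t^T(a-u_t)$.
4. Return $\hat b$ and $\hat u=n^{-1}\sum_tu_t$.

Step 1 is a feasible second-order cone program. In Step 3, $v_t$ is the zero of
$$
v\mapsto-\frac{v-G_{t-1}}{\omega z}+D\nabla\Phi(v).
$$
This map is strongly monotone with modulus $h/r$ and Lipschitz with constant at most $1/r+1$. Its zero is therefore unique. A damped fixed-point iteration finds it with contraction factor $\{1-h^2/(1+r)^2\}^{1/2}$, so the algorithm runs in polynomial time. It does not use $s$.

The idea that an online learner can leave a residual nearly uncorrelated with many test functions comes from multicalibration (Gupta et al., 2022). Predictable weights were used for debiasing by Deshpande et al. (2018).

### 3.2 Asymptotic results for sparse higher order partial least squares

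The argument has three steps. **Step 1:** the bias at each node is a product of a population residual and an estimation error (Lemma 1). **Step 2:** the estimation error has $\ell_1$ norm of order $s\tau/(h\lambda)$ (Lemma 4). **Step 3:** the residual has $\ell_\infty$ norm of order $\tau/h$, for every covariance matrix (Lemma 5).

**Theorem 2.** *Suppose that Condition 1 holds, that $M$ contrasts satisfy Assumption 1, and that $\tau\le c_0$. Run Algorithm 1 with Algorithm 3.*

*(a) For $1/n\le\alpha<1$, with probability at least $1-\alpha-1/n$, all $M$ contrasts satisfy*
$$
|\hat\theta-\theta|\le T_\alpha:=\frac C\lambda\left\{\sqrt{\frac{\log(2M/\alpha)}{n}}+\frac{sL}{n\lambda}\right\}.
$$

*(b) If $M=1$ and $s\log(np)=o(\lambda\sqrt n)$, then conclusions (i)–(iii) of Theorem 1 hold.*

For bounded $\lambda$, part (b) requires the same sparsity as the debiased Lasso, but places no condition on $\Sigma^{-1}$. Larger $\lambda$ shortens the intervals and also relaxes the sparsity requirement. If $\lambda$ is of order $s$, then $\log(np)=o(\sqrt n)$ suffices, even when the active variables outnumber the observations.

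Taking all entries of $\mathcal B$ as contrasts in (a) gives a simultaneous band. Low rank can be used to pool evidence across the response, as follows.

On a fourth fold, compute the sample version of the $p\times d_2d_3$ unfolding of $\Sigma_{X\mathcal Y}$. Set to zero the entries whose modulus is at most $C_1\sqrt{L_0/n}$, where $L_0=\log(npd_2d_3)$. Let $V_1,\dots,V_R$ be the leading right singular vectors of the result. Apply Theorem 2 to the $M=pR$ contrasts $(e_i,V_k)$, and select variable $i$ if $\max_k|\hat\theta_{ik}|>T_\alpha$.

**Corollary 1.** *In the setting of Theorem 2(a), suppose that Assumption 1(b) holds whenever $\|V\|_F=1$, and that $L_0\le c_0n$. With probability at least $1-\alpha-1/n$, no variable with $\mathcal B_{i\cdot\cdot}=0$ is selected.*

*Suppose further that $\Sigma_{X\mathcal Y}$ has at most $s_2$ and $s_3$ nonzero slices along the response modes. Suppose that its unfolding has rank $R$ and smallest nonzero singular value $\vartheta\ge C\sqrt{ss_2s_3L_0/n}$. Then, with probability at least $1-\alpha-2/n$, every variable with $\|\mathcal B_{i\cdot\cdot}\|_F>4\sqrt R\,T_\alpha$ is selected.*

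The condition on $\vartheta$ has the same form as the signal-to-noise condition of Park and Keleş (2023). Here it is needed only for power. Their assumptions of orthogonal decomposability, singular value gaps and weak correlation between active and inactive variables are not used.

### 3.3 Limits of inference

**Theorem 3.** *Let $\lambda\ge1$ and $4\lambda\le s\le p$, and put*
$$
\Lambda=\max_{k\in\mathbb N,\ 1\le k\le s/(4\lambda)}k\log\Big(1+\frac{p}{\lambda k^2}\Big).
$$
*Consider the Gaussian distributions that satisfy Assumption 1 and Condition 1 with $\dim\mathcal E=1$. There is a distribution $P_0$ in this class with the following property. Any interval for $\mathcal B_{111}$ that has coverage at least $3/4$ throughout the class has length at least*
$$
\frac c\lambda\Big\{\frac1{\sqrt n}+\min\Big(1,\frac\Lambda n\Big)\Big\}
$$
*with $P_0$-probability at least $1/5$. Here $c>0$ is an absolute constant.*

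The length $1/(\lambda\sqrt n)$ in Theorems 1 and 2 is thus optimal in order for $\lambda\ge1$. Theorem 3 has two further consequences.

First, take $k$ to be the integer part of $\min\{s/(4\lambda),\sqrt{p/\lambda}\}$. This shows that the length $1/(\lambda\sqrt n)$ is unattainable when $s/(\lambda\sqrt n)\to\infty$ and $p/(n\lambda)\to\infty$. If $\log p=O(\log n)$, $p/\lambda=n^u$ and $s/\lambda=n^v$, the three theorems give the following picture.

| | $u<1$ | $u>1$ |
|---|---|---|
| $v<1/2$ | root-$n$ intervals exist | root-$n$ intervals exist |
| $v>1/2$ | root-$n$ intervals exist | they do not exist |

Second, suppose that $s^2\le\lambda p^{1-\epsilon}$ for a fixed $\epsilon>0$, and that $s\log p\le n\lambda$. Then $\Lambda\gtrsim(s/\lambda)\log p$, and the minimax length is of order
$$
\frac1\lambda\Big(\frac1{\sqrt n}+\frac{s\log p}{n\lambda}\Big).
$$
For $n$ large enough that $\tau\le c_0$, it is attained by $\hat\theta\pm T_\alpha$. Indeed, replacing $\log(np)$ by $\log p$ costs only a constant if $p\ge\sqrt n$, and otherwise the first term dominates. The hardest case already occurs with a single component.

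## 4 Practical considerations for selecting the eigenvalue bound and the variance floor

### 4.1 Choice of $\lambda$

Any lower bound on the relevant eigenvalues gives a valid interval, provided that it satisfies the growth condition of the theorem used. Some such bound is unavoidable.

To see this, let $\xi,\xi'$ be independent standard normal variables. Put $x_{1},x_2=\sqrt{1-\epsilon^2}\,\xi\pm\epsilon\xi'$, and let $y$ be $\xi/2+t\xi'$ plus Gaussian noise. The values $t=0$ and $t=c/\sqrt n$ cannot be reliably distinguished. Yet their first coefficients differ by $c/(2\epsilon\sqrt n)$, which is unbounded as $\epsilon\to0$.

If Condition 1 fails, the interval of Theorem 1 still has a meaning. Its proof gives (i)–(iii) for the parameter $a^T\psi(\Sigma)\beta$, where
$$
\psi(\mu)=\sum_l\frac{\nu_l\,\mu}{\mu-z_l}\longrightarrow1-(1-2\mu/\lambda)_+^3\qquad(m\to\infty).
$$
This parameter keeps the components above $\lambda$ and shrinks those far below it.

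### 4.2 Choice of $\varrho$

The floor $\varrho/\lambda$ protects against a degenerate variance, and any fixed $\varrho$ is allowed. Adding independent $N(0,4\varrho^2/\lambda^2)$ noise to the values of $W$ enforces the premise of (iii). The coverage then tends to exactly $1-\alpha$.

## 5 Discussion

The assumption that justifies PLS prediction also permits inference on individual coefficients, however collinear the covariates are. Up to logarithms, root-$n$ inference is possible precisely when $p/\lambda\lesssim n$ or $s/\lambda\lesssim\sqrt n$.

Several questions remain. We do not know whether the factor $\log^3n$ in Theorem 1 can be removed. Outside the root-$n$ region, we have found the minimax length only when $s^2\le\lambda p^{1-\epsilon}$. The upper bounds hold for every $\lambda>0$, but we do not claim optimality as $\lambda\to0$.

We have also not optimized constants or studied numerical performance. Finally, low rank should permit shorter intervals for single entries, as it does in tensor denoising (Agterberg and Zhang, 2024).

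## Supplement: Proofs

We use three standard facts (Vershynin, 2018, Sections 2.7–2.8).

- The $\psi_1$ norm of a product is at most the product of the $\psi_2$ norms.
- If $\xi$ is real, $\|\xi\|_{\psi_1}\le H$ and $|\eta|H$ is below a small absolute constant, then
$$
\mathbb Ee^{\eta\xi}\le1+\eta\,\mathbb E\xi+C\eta^2H^2. \tag{2}
$$
- By Bernstein's inequality, for $q\le n$ the average of $n$ independent copies of such a $\xi$ is within $CH\sqrt{q/n}$ of its mean with probability at least $1-2e^{-q}$.

Assumption 1 gives $\|\beta\|_\Sigma\le1$. For complex $u$, it gives $\|u^Tx\|_{\psi_2}\le2\kappa\|u\|_\Sigma$ and $\|u\|_\Sigma\le\|u\|_1$.

### S1 The score

Let $\theta^\circ$ be the conditional mean of $W$ given the first two folds. Let $H$ be the conditional $\psi_1$ norm of $W-\theta^\circ$. Put
$$
\Delta_l=\hat b_l-b(z_l),\qquad \rho_l=\Sigma a-(\Sigma-z_l)\hat u_l .
$$

**Lemma 1.** *Under Assumption 1 and Condition 1,*
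$$
|\theta^\circ-\theta|\le\frac1{n\lambda}+\frac{16}{\lambda m}\sum_lh_l^3|\rho_l^T\Delta_l|,
\qquad
H\le\frac C{\lambda m}\sum_lh_l^3(1+\|\hat u_l\|_\Sigma)(1+\|\hat b_l\|_\Sigma).
$$

*Proof.* At one node, write $b=b(z)$. Since $\Sigma\beta=(\Sigma-z)b$, we have $\mathbb E\,x(y-x^T\hat b)=-zb-\Sigma\Delta$. The conditional mean of the term in braces is therefore
$$
(\hat u-a)^T(-zb-\Sigma\Delta)+z\hat u^T(b+\Delta)=z\,a^Tb+\rho^T\Delta .
$$
Summing over the nodes gives
$$
\theta^\circ=a^T\psi(\Sigma)\beta+\operatorname{Re}\sum_l\frac{\nu_l}{z_l}\rho_l^T\Delta_l,
\qquad\text{with}\quad\Big|\frac{\nu_l}{z_l}\Big|=\frac{16h_l^3}{\lambda m}.
$$

Let $\mu\ge\lambda$ and $t=r/\mu\le1/2$. Expand $\mu/(\mu-z_l)$ as a geometric series and sum over all $m$th roots of unity; the root $1$ has weight zero. This gives
$$
\psi(\mu)=\frac{1-3t^{m-1}+3t^{m-2}-t^{m-3}}{1-t^m}=1-\frac{t^{m-3}(1-t)^3}{1-t^m}.
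$$
Hence $|\psi(\mu)-1|\le2^{3-m}\le1/n$. As $\beta\in\mathcal E$,
$$
|a^T\psi(\Sigma)\beta-\theta|\le\|a\|_\Sigma\|\beta\|_\Sigma\sup_{\mu\ge\lambda}\frac{|\psi(\mu)-1|}{\mu}\le\frac1{n\lambda}.
$$
The bound on $H$ follows from the product and triangle inequalities, because $\hat u_l^T\hat b_l$ is conditionally constant. ∎

**Lemma 2.** *If $\lambda\sqrt n(\theta^\circ-\theta)=o_p(1)$ and $\lambda H=O_p(1)$, then (i)–(iii) of Theorem 1 hold.*

*Proof.* Condition on the first two folds, and let $\sigma^2$ be the conditional variance of $W$. By tightness and passage to subsequences, it suffices to consider deterministic values of $\hat b_l,\hat u_l$ along which $\lambda H$ is bounded, $\lambda\sqrt n(\theta^\circ-\theta)\to0$ and $\lambda\sigma\to v$.

The variables $\lambda(W-\theta^\circ)$ have bounded fourth moments. Chebyshev's inequality gives $\lambda\hat\sigma\to v$ in probability. Lyapunov's theorem, or Chebyshev's inequality if $v=0$, gives $\lambda\sqrt n(\hat\theta-\theta)\to N(0,v^2)$.

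Since $\max(v,\varrho)$ is positive and at least $v$, (i) and (ii) follow. Under the premise of (iii), $\mathbb P(\lambda\sigma\ge\varrho/2)\to1$. We may then assume $v>0$, and Slutsky's theorem gives (iii). ∎

### S2 Proof of Theorem 1

**Lemma 3.** *Suppose that Assumption 1(a) holds, $\mathbb Ew^2\le1$, $\|w\|_{\psi_2}\le\kappa$, $\lambda\le p$ and $n\lambda\ge Cp\log^3n$. Let $\bar u$ be the output of Algorithm 2, and put $\rho=\mathbb E\,xw-(\Sigma-z)\bar u$. Then, for every fixed $v\in\mathbb C^p$,*
$$
\mathbb E\|\bar u\|_\Sigma^2\le\frac C{h^2},\qquad
\mathbb E|v^T\rho|^2\le\frac{C\|v\|_{\Sigma+r}^2}{nh^2},\qquad
\mathbb E\|\rho\|^2_{(\Sigma+r)^{-1}}\le\frac{Cp}{n\lambda h^2}.
$$

*Proof.* Let $g_t$ be the expression in braces in Algorithm 2. Write $\mathbb E_{t-1}$ for expectation given the past, and $u=u_{t-1}$. By (1) and $|u^*\mathbb E\,xw|\le\|u\|_\Sigma$,
$$
\mathbb E_{t-1}\langle u,\omega g_t\rangle\le\|u\|_\Sigma-h\|u\|_{\Sigma+r}^2\le\frac1{2h}-\frac h2\|u\|^2_{\Sigma+r}.
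$$
Fourth moment bounds and $r\le p$ give $\mathbb E_{t-1}\|g_t\|_2^2\le Cp(1+\|u\|^2_{\Sigma+r})$. For small $c_0$, it follows that
$$
\mathbb E\|u_t\|_2^2\le\mathbb E\|u_{t-1}\|_2^2+\frac{2\gamma}h-\frac{\gamma h}2\,\mathbb E\|u_{t-1}\|^2_{\Sigma+r}.
$$
Summing over $t$ yields
$$
\sum_{t=0}^{n-1}\mathbb E\|u_t\|_{\Sigma+r}^2\le\frac{4n}{h^2}. \tag{3}
$$
The first claim follows by convexity.

Next put
$$
u^\circ=(\Sigma-z)^{-1}\mathbb E\,xw,\qquad A=I-\gamma\omega(\Sigma-z),\qquad \xi_t=g_t-\mathbb E_{t-1}g_t .
$$
By (1), $\|u^\circ\|_{\Sigma+r}\le1/h$. Every eigenvalue $\mu$ of $\Sigma$ is at most $p$, so $\gamma(\mu+r)\le h$. Therefore
$$
|1-\gamma\omega(\mu-z)|^2\le1-2\gamma h(\mu+r)+\gamma^2(\mu+r)^2\le1-\gamma hr .
$$
Since $h\ge2/m$, the sample size condition implies $\|A^t\|^2\le1/n$ for $t\ge n/2$.

Unrolling the recursion $u_t-u^\circ=A(u_{t-1}-u^\circ)+\gamma\omega\xi_t$ gives $\rho=\rho'+\rho''$, where
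$$
\rho'=-\frac2n\sum_{k=1}^{n-1}\big(A^{(n/2-k)_+}-A^{n-k}\big)\xi_k,
\qquad
\rho''=\frac2n\sum_{t=n/2}^{n-1}(\Sigma-z)A^tu^\circ .
$$
By (1), the deterministic part satisfies $\|\rho''\|^2_{(\Sigma+r)^{-1}}\le1/(nh^2)$.

The matrices multiplying $\xi_k$ are polynomials in $\Sigma$ with norm at most $2$. The $\xi_k$ are martingale differences, and
$$
\mathbb E_{k-1}|v^T\xi_k|^2\le C\|v\|_\Sigma^2(1+\|u_{k-1}\|_\Sigma^2).
$$
Orthogonality and (3) give $\mathbb E|v^T\rho'|^2\le C\|v\|^2_\Sigma/(nh^2)$. Together with the bound on $\rho''$, this proves the second claim.

For the third claim, sum the bound for $\rho'$ over the columns $v$ of $(\Sigma+r)^{-1/2}$. Then use $\operatorname{tr}\{\Sigma(\Sigma+r)^{-1}\}\le p/r$ and $p\ge\lambda$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $w=y$. The residual is $-(\Sigma-z_l)\Delta_l$, so (1) gives
$$
\mathbb E\|\Delta_l\|^2_{\Sigma+r}\le\frac{Cp}{n\lambda h_l^4}.
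$$
Now apply Lemma 3 with $w=a^Tx$ and $v=\Delta_l$, conditionally on fold 1. This gives
$$
\mathbb E|\rho_l^T\Delta_l|^2\le\frac{Cp}{n^2\lambda h_l^6}.
$$
By Lemma 1 and the independence of the folds,
$$
\mathbb E|\theta^\circ-\theta|\le\frac C{\lambda\sqrt n}\sqrt{\frac p{n\lambda}},\qquad \mathbb EH\le\frac C\lambda .
$$
Since $p/(n\lambda)\to0$, Lemma 2 applies. Condition 1 was used only to replace $a^T\psi(\Sigma)\beta$ by $\theta$, which justifies the statement in Section 4.1. ∎

### S3 Proofs of Theorem 2 and Corollary 1

Both lemmas in this section assume the hypotheses of Theorem 2.

**Lemma 4.** *With probability at least $1-e^{-2L}$,*
$$
\|\Delta\|_1\le\frac{Cs\tau}{h\lambda},\qquad \|\hat b\|_\Sigma\le2+\|\Delta\|_1 .
$$

*Proof.* The vector $b=b(z)$ lies in $\mathcal E+\mathrm i\mathcal E$, so it is $s$-sparse. Also $\|b\|_\Sigma\le2$, because $|\mu/(\mu-z)|\le2$ for $\mu\ge\lambda$. This gives the second claim.

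The vector $S_{xy}-(S-z)b$ is the centered sample average of $x(y-x^Tb)$. By Bernstein's inequality and a union bound, $b$ is feasible with the stated probability.

On that event $\|\hat b\|_1\le\|b\|_1$, which implies $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. Moreover, $\|(S-z)\Delta\|_\infty\le2C_1\tau$. Applying (1) to $S$, we obtain
$$
\frac{hr}{4s}\|\Delta\|_1^2\le hr\|\Delta\|_2^2\le|\Delta^*(S-z)\Delta|\le2C_1\tau\|\Delta\|_1 .
$$
The first claim follows. ∎

**Lemma 5.** *With probability at least $1-e^{-2L}$,*
$$
\|\Sigma a-(\Sigma-z)\hat u\|_\infty\le\frac{C\tau}h,\qquad \|\hat u\|_\Sigma\le\frac Ch .
$$
*Condition 1 is not needed for this conclusion.*

*Proof.* The vectors $v_t$ and $u_t$ are determined by the first $t-1$ observations. We have $u_t=D\sum_e\pi_ee$, where $\pi_e=\exp(\eta\langle e,v_t\rangle)/Z(v_t)$. In particular, $\|u_t\|_\Sigma\le\|u_t\|_1\le D$.

The implicit step does not increase $Z$. Indeed, convexity of $\Phi$ gives
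$$
\Phi(G_{t-1})\ge\Phi(v_t)-\frac1D\langle u_t,\omega zu_t\rangle=\Phi(v_t)+\frac{rh}D\|u_t\|_2^2\ge\Phi(v_t). \tag{4}
$$

For the data step, put
$$
g_t=\omega x_tx_t^T(a-u_t),\qquad \bar g_t=\mathbb E_{t-1}g_t=\omega\Sigma(a-u_t).
$$
Each $\langle e,g_t\rangle$ has conditional $\psi_1$ norm at most $C(1+\|u_t\|_\Sigma)$. Since $\eta(1+D)\le2c_0$, inequality (2) applies when $c_0$ is small. Hence
$$
\mathbb E_{t-1}Z(G_t)\le Z(v_t)\Big\{1+\frac\eta D\langle u_t,\bar g_t\rangle+C\eta^2(1+\|u_t\|_\Sigma^2)\Big\}.
$$
Now $\eta/D=\eta^2/(c_0h)$, and
$$
\langle u_t,\bar g_t\rangle\le\|u_t\|_\Sigma-h\|u_t\|_\Sigma^2\le\frac1{2h}-\frac h2\|u_t\|^2_\Sigma .
$$
Choose $c_0$ so that $1/(2c_0)\ge C+1$, with $C$ as in the bound on $\mathbb E_{t-1}Z(G_t)$. The negative quadratic term then absorbs the variance term. With (4), we get
$$
\mathbb E_{t-1}Z(G_t)\le Z(G_{t-1})\exp\Big\{\frac{\eta^2}{c_0h^2}-\eta^2\|u_t\|_\Sigma^2\Big\}.
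$$

Therefore
$$
Z(G_t)\exp\Big\{\eta^2\sum_{k\le t}\|u_k\|_\Sigma^2-\frac{t\eta^2}{c_0h^2}\Big\}
$$
is a nonnegative supermartingale starting at $4p$. Note that $n\eta^2/h^2=L$ and $\log Z(G)\ge\eta\|G\|_\infty/\sqrt2$. By Markov's inequality, with probability at least $1-e^{-2L}/2$,
$$
\eta\|G_n\|_\infty+\eta^2\sum_{t=1}^n\|u_t\|_\Sigma^2\le CL. \tag{5}
$$
By convexity, this already gives $\|\hat u\|^2_\Sigma\le CL/(n\eta^2)=C/h^2$.

It remains to pass from the observed increments to their conditional means. For each $e\in\mathcal D$, inequality (2) shows that
$$
\exp\Big\{\eta\sum_{k\le t}\langle e,\bar g_k-g_k\rangle-C\eta^2\sum_{k\le t}(1+\|u_k\|_\Sigma^2)\Big\}
$$
is a supermartingale. Apply Markov's inequality and a union bound over $\mathcal D$. Outside a further event of probability $e^{-2L}/2$, and using (5), we obtain
$$
\eta\Big\|\sum_{t=1}^n(\bar g_t-g_t)\Big\|_\infty\le CL .
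$$
Finally, $G_n=\sum_t(\omega zu_t+g_t)$, so
$$
G_n+\sum_{t=1}^n(\bar g_t-g_t)=n\omega\{\Sigma a-(\Sigma-z)\hat u\}.
$$
The left side has $\ell_\infty$ norm at most $CL/\eta=Cn\tau/h$. ∎

*Proof of Theorem 2.* Lemmas 4 and 5 hold for all nodes and contrasts outside an event of probability $2mMe^{-2L}\le1/n$. Use $|\rho_l^T\Delta_l|\le\|\rho_l\|_\infty\|\Delta_l\|_1$ and $\delta=s\tau^2/\lambda\ge1/n$ in Lemma 1. For every contrast, this gives
$$
|\theta^\circ-\theta|\le\frac{C\delta}\lambda,\qquad H\le\frac C\lambda\Big(1+\frac\delta\tau\Big).
$$

For (a), put $q=\log(2M/\alpha)\le2L$ and apply Bernstein's inequality on fold 3. With conditional probability at least $1-\alpha$, all contrasts satisfy
$$
|\hat\theta-\theta^\circ|\le CH\sqrt{q/n}\le\frac C\lambda\big(\sqrt{q/n}+\delta\big).
$$

For (b), we have $\sqrt n\,\delta\to0$ and $\delta/\tau\le\sqrt n\,\delta$. Lemma 2 therefore applies. ∎

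*Proof of Corollary 1.* The first claim is Theorem 2(a), applied conditionally on the fourth fold.

For the second, let $Q$ be the unfolding of $\Sigma_{X\mathcal Y}$ and let $\tilde Q$ be its thresholded estimate. With probability at least $1-1/n$, every sample entry is within $C_1\sqrt{L_0/n}$ of its mean. On this event $\tilde Q$ vanishes wherever $Q$ does, and
$$
\|\tilde Q-Q\|_F\le2C_1\sqrt{ss_2s_3L_0/n}\le\vartheta/4 .
$$
Let $\Pi$ project onto the span of $V_1,\dots,V_R$. In operator norm,
$$
\|Q(I-\Pi)\|\le\|Q-\tilde Q\|+\sigma_{R+1}(\tilde Q)\le\vartheta/2 .
$$
Hence every $v$ in the row space of $Q$ satisfies $\|(I-\Pi)v\|_2\le\|v\|_2/2$. The vectorized slices $\mathcal B_{i\cdot\cdot}$ lie in that space. Consequently,
$$
\max_k|\theta_{ik}|\ge\frac{\|\mathcal B_{i\cdot\cdot}\|_F}{2\sqrt R}>2T_\alpha
$$
for the variables in question, and Theorem 2(a) completes the proof. ∎

### S4 Proof of Theorem 3

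We use a mixture over sparse supports, as in Cai and Guo (2017), arranged so that every alternative has one relevant component. Put $n'=3n$, $g=\lceil\lambda\rceil$ and $N=\lfloor p/g\rfloor-1\ge p/(6\lambda)$.

**Construction.** The covariates consist of $g$ identical copies of each coordinate of a Gaussian vector $(\xi_0,\xi)\in\mathbb R\times\mathbb R^N$, with the copies of $\xi_0$ listed first. Leftover covariates, and all response entries other than $y=\mathcal Y_{11}$, are independent standard normal variables.

Let $k$ attain the maximum in $\Lambda$, and put
$$
\epsilon^2=\min\Big\{\frac1{16},\ \frac k{16n'}\log\Big(1+\frac N{4k^2}\Big)\Big\}\gtrsim\min(1,\Lambda/n).
$$
For a $k$-subset $J\subset[N]$, let $v=\epsilon\mathbf 1_J/\sqrt k$. Let $\mu\in[1,9/8]$ solve $(\mu-1)(\mu-1/2)=\epsilon^2$. Define $P_J$ by $\mathbb Ey^2=1$ and
$$
\operatorname{Cov}\begin{pmatrix}\xi_0\\ \xi\end{pmatrix}=\begin{pmatrix}1&v^T\\ v&I/2\end{pmatrix},
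\qquad
\mathbb E\,y\begin{pmatrix}\xi_0\\ \xi\end{pmatrix}=\frac12\begin{pmatrix}1\\ v/(\mu-1/2)\end{pmatrix}.
$$
The second expression is an eigenvector of the first, with eigenvalue $\mu$. The explained variance is at most $(1+4\epsilon^2)/4<1$, so this is a valid distribution.

After duplication, the eigenvalue is $g\mu\ge\lambda$, and the eigenvector has $g(k+1)\le s$ nonzero entries. Thus $P_J$ belongs to the class, and $\mathcal B_{111}=1/(2g\mu)$.

Let $P_0$ be the same construction with $v=0$ and $\mu=1$. The values of $\mathcal B_{111}$ under $P_0$ and $P_J$ differ by
$$
\frac{\mu-1}{2g\mu}\ge\frac{\epsilon^2}{2g}.
$$

**Indistinguishability.** The marginal laws of $(\xi_0,y)$ and of $\xi$ are the same under all these distributions. Whiten both blocks. Their cross-covariance is then zero under $P_0$ and equals $fv^T$ under $P_J$. Here $f\in\mathbb R^2$ does not depend on $J$, and $\|f\|_2^2\le8$.

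For centered Gaussian densities with covariances $I+A$, $I+A'$ and $I$, where $\|A\|,\|A'\|<1$, direct integration gives
$$
\int\frac{\phi_{I+A}\,\phi_{I+A'}}{\phi_I}=\det(I-AA')^{-1/2}.
$$
For two supports $J$ and $J'$, the right side equals
$$
(1-\|f\|_2^2\,v^Tv')^{-1}\le\exp\big(16\epsilon^2|J\cap J'|/k\big).
$$
Let $\bar P$ be the uniform mixture of the $P_J^{\otimes n'}$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963). Therefore
$$
1+\chi^2(\bar P,P_0^{\otimes n'})\le\exp\Big\{\frac{k^2}N\big(e^{16n'\epsilon^2/k}-1\big)\Big\}\le e^{1/4}.
$$
The total variation distance between $\bar P$ and $P_0^{\otimes n'}$ is thus less than $0.3$.

**Conclusion.** An interval with coverage at least $3/4$ contains both values of $\mathcal B_{111}$ with $P_0$-probability at least $1-1/4-1/4-0.3=1/5$. On that event its length is at least $\epsilon^2/(2g)$.

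For the parametric term, modify $P_0$ by changing $\mathbb E\,\xi_0y$ from $1/2$ to $1/2+c/\sqrt n$. The new distribution belongs to the class, and $\mathcal B_{111}$ changes by $c/(g\sqrt n)$. The Kullback–Leibler divergence between the samples is $O(c^2)$. For small $c$, Pinsker's inequality again bounds the total variation distance by $0.3$, and the same argument applies.

Taking the larger of the two lower bounds and using $g\le2\lambda$ proves the theorem. ∎

## References

Agrawalla, B., Balasubramanian, K. and Ghosal, P. (2025). Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. Preprint.

Agterberg, J. and Zhang, A. (2024). Statistical inference for low-rank tensors: heteroskedasticity, subgaussianity, and applications. arXiv:2410.06381.

Babii, A., Carrasco, M. and Tsafack, I. (2024). Functional partial least-squares: adaptive estimation and inference. arXiv:2402.11134.

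Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.

Basa, J., Cook, R. D., Forzani, L. and Marcos, M. (2024). Asymptotic distribution of one-component partial least squares regression estimators in high dimensions. *Canad. J. Statist.* 52.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

Castelli, L., Gannaz, I. and Marteau, C. (2023). A non-asymptotic analysis of the single component PLS regression. arXiv:2310.10115.

Castelli, L., Gannaz, I. and Marteau, C. (2024). Regularization and prediction results for PLS regression. arXiv:2410.10237.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

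Chun, H. and Keleş, S. (2010). Sparse partial least squares regression for simultaneous dimension reduction and variable selection. *J. R. Stat. Soc. B* 72.

Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. *Ann. Statist.* 47.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *J. R. Stat. Soc. B* 75.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Gupta, V., Jung, C., Noarov, G., Pai, M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. *ITCS*.

Hale, N., Higham, N. J. and Trefethen, L. N. (2008). Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. *SIAM J. Numer. Anal.* 46.

Helland, I. S. and Almøy, T. (1994). Comparison of prediction methods when only a few components are relevant. *J. Amer. Statist. Assoc.* 89.

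Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Jin, Y. and Sidford, A. (2019). Principal component projection and regression in nearly linear time through asymmetric SVRG. *NeurIPS*.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* 132.

Lenartowicz, P. and Plisiecki, H. (2026). Cheap and powerful tests for supervised subspaces: per-component inference for PLS. arXiv:2609.36307.

Li, Y. and Sur, P. (2023). Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. arXiv:2309.07810.

Park, K. and Keleş, S. (2023). Sparse higher order partial least squares for simultaneous variable selection, dimension reduction, and tensor denoising. arXiv:2310.09428.

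Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhao, Q. et al. (2013). Higher order partial least squares (HOPLS): a generalized multilinear regression method. *IEEE Trans. Pattern Anal. Mach. Intell.* 35.

Zhu, G. and Su, Z. (2020). Envelope-based sparse partial least squares. *Ann. Statist.* 48.
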